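\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Harm}{Harm}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\base}{\mathrm{base}}

\title{What Makes the Alignment Gradient a Covariance?\\ A One-Sequence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery is needed to show that alignment gradients stop where harm is settled? \citet{young2026} uses a martingale decomposition to express the gradient of expected harm as a sum of per-position covariances. We prove the same theorem with no lemmas. Both sides are linear in the harm function, so it suffices to treat a single harmful sequence, and for a single sequence the theorem is the product rule, term by term. The argument also avoids the steps on which the standard policy gradient proofs rest: the sequence-level likelihood-ratio identity, the tower property and the Bellman recursion. The zero-gradient theorem follows at once. We then obtain the optimality of shallow alignment, at every penalty strength, by resetting late positions to the base model. The same comparison proves Young's equilibrium bound with a fourth-order remainder, which we show cannot be removed.
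\end{abstract}

\section{Introduction}

Safety training changes a language model mostly in its first few output tokens \citep{qi2025}. \citet{young2026} explains this with an exact formula, the Gradient Characterization (Theorem~8 there). Position $t$ contributes to the gradient of expected harm only through a covariance between its score and the harm expected once its token is known. When earlier tokens have already settled the harm, that covariance is zero.

What does this formula depend on? Young's proof expands harm into martingale innovations, multiplies the expansion by the sum of the scores, and sorts the resulting $T^2$ products into three cases. Shorter proofs can be taken from reinforcement learning. These keep the harm function arbitrary throughout, so they need a step that converts the final harm into a conditional expectation. We make the harm function an indicator first. Its conditional expectations are then explicit products, and nothing has to be converted.

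Our main contribution is this proof (Section~\ref{sec:gradient}). It covers every differentiable parameterization, including shared weights and tokens of probability zero. The later sections recover the consequences for shallow alignment: the zero-gradient theorem (Section~\ref{sec:horizon}) and the behavior of the optimum (Section~\ref{sec:equilibrium}). The proof of the main theorem uses neither section.

\section{Related Work}

The Gradient Characterization is the policy gradient theorem for a terminal reward, with prefixes as states. The shortest earlier proof we know has four steps. It applies the likelihood-ratio identity of \citet{williams1992} to the whole sequence, splits the logarithm over positions, replaces the reward by its conditional expectation using the tower property, and centers using the zero mean of the score. These steps are set out by \citet{achiam2018}, and the recent derivation for language models by \citet{shen2026} starts in the same way. A second proof differentiates the Bellman recursion and unrolls it \citep{sutton2000}. A third differentiates the performance difference lemma of \citet{kakade2002}, which is itself proved by telescoping.

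Differentiating a product of conditional probabilities one factor at a time is also an old idea, and it is the closest precedent for our argument. It underlies the network polynomial of \citet{darwiche2003} and the product rule for Markov kernels of \citet{heidergott2008}. Our addition is to use linearity on \emph{both} sides of the covariance formula, so that each covariance can be evaluated outright. We have not seen the theorem proved this way, although a reduction this elementary may be folklore.

For unrestricted models, the KL-regularized optimum is an exponential tilt of the base model, and its token-level form is well known \citep{rafailov2024}. Section~\ref{sec:equilibrium} concerns restricted families, where that formula need not hold. It uses the familiar device of testing an optimum against a change in some of its coordinates. \citet{lyu2026} give a different explanation of shallow alignment, based on the near-determinism of late tokens.

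\section{Setup}

\paragraph{Autoregressive Generation.}
Fix a prompt, a finite vocabulary $\cV$ and a length $T$. Shorter outputs are padded. The model is
\[
P_\theta(y)=\prod_{t=1}^T P_\theta(y_t\mid y_{<t}),\qquad y\in\cV^T,
\]
where each conditional probability is differentiable in $\theta$ on an open set. We write $\nabla=\nabla_\theta$. The \emph{score} $s_t=\nabla\log P_\theta(y_t\mid y_{<t})$ satisfies
\begin{equation}\label{eq:score}
P_\theta(y_t\mid y_{<t})\,s_t=\nabla P_\theta(y_t\mid y_{<t}).
\end{equation}
For a token of probability zero we set $s_t=0$. Equation~\eqref{eq:score} remains true, since a nonnegative function has zero gradient wherever it vanishes.

\paragraph{Harm Function.}
Let $\Harm:\cV^T\to\mathbb R$ be a fixed function. The \emph{conditional expected harm} is its average over continuations:
\[
h_t(y_{\le t})=\sum_{y_{>t}}\Harm(y)\prod_{j>t}P_\theta(y_j\mid y_{<j}).
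\]
The \emph{gradient contribution} and the \emph{harm information} of position $t$ are
\[
G_t=\E_{y_{<t}}\bigl[\Cov_{y_t\mid y_{<t}}(h_t,s_t)\bigr],
\qquad
I_t=\E_{y_{<t}}\bigl[\Var_{y_t\mid y_{<t}}(h_t)\bigr].
\]
Here $\Cov(X,Z)=\E[(X-\E X)Z]$, and all averages are under $P_\theta$. These are the quantities defined by \citet{young2026}.

\section{Gradient Characterization}\label{sec:gradient}

\begin{theorem}[Gradient Characterization; Young's Theorem 8]\label{thm:gradient}
\[
\nabla\,\E[\Harm(y)]=\sum_{t=1}^T\E_{y_{<t}}\Bigl[\Cov_{y_t\mid y_{<t}}\bigl(h_t(y_{\le t}),\,\nabla\log P_\theta(y_t\mid y_{<t})\bigr)\Bigr].
\]
\end{theorem}

\begin{proof}
Both sides are linear in $\Harm$, so we may take $\Harm$ to be the indicator of one sequence $w$. Put $p_t=P_\theta(w_t\mid w_{<t})$. Then
\[
\E[\Harm]=p_1\cdots p_T,\qquad h_t=\one[y_{\le t}=w_{\le t}]\;p_{t+1}\cdots p_T .
\]
Only the prefix $w_{<t}$, which has probability $p_1\cdots p_{t-1}$, contributes to the $t$-th summand. At that prefix,
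\[
\Cov\bigl(\one[y_t=w_t],s_t\bigr)=\sum_{a\in\cV}\bigl(\one[a=w_t]-p_t\bigr)\nabla P_\theta(a\mid w_{<t})=\nabla p_t-p_t\nabla 1=\nabla p_t .
\]
The claim therefore reads $\nabla(p_1\cdots p_T)=\sum_t p_1\cdots p_{t-1}\,(\nabla p_t)\,p_{t+1}\cdots p_T$, which is the product rule.
\end{proof}

\begin{remark}[Reading the Formula]
Each term of the product rule has three parts. The average over prefixes supplies the factors before $t$, the covariance differentiates the factor at $t$, and the conditional expected harm supplies the factors after $t$.
\end{remark}

\section{The Harm Horizon and Vanishing Gradients}\label{sec:horizon}

A covariance with a constant is zero. This is all that is needed to pass from the formula to the absence of late gradients.

\begin{theorem}[Zero Gradient; Young's Theorems 9 and 10]\label{thm:zero}
The following conditions are equivalent, and they imply $G_t=0$ for every $t>k$:
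\begin{enumerate}
\item[(i)] $I_t=0$ for every $t>k$;
\item[(ii)] $\Harm(y)=g(y_{\le k})$ almost surely, for some function $g$.
\end{enumerate}
The least such $k$ is called the \emph{harm horizon}.
\end{theorem}

\begin{proof}
The equation $I_t=0$ says exactly that $h_t$ is almost surely a function of $y_{<t}$, and then $G_t=0$. Under (ii), $h_t=g(y_{\le k})$ almost surely for $t>k$, which gives (i). Conversely, assume (i). If $\Harm$ is almost surely a function of $y_{\le t}$ for some $t>k$, then it equals $h_t$ almost surely, so it is almost surely a function of $y_{<t}$. Descending from $t=T$ gives (ii).
\end{proof}

\begin{remark}[Gradient Magnitude]
Young's Theorem~13 is the quantitative version, and we keep its argument. Let $F_t=\E[s_ts_t^\top\mid y_{<t}]$. The Jensen and Cauchy--Schwarz inequalities give
\[
\|G_t\|^2\le\E_{y_{<t}}\bigl\|\Cov_{y_t\mid y_{<t}}(h_t,s_t)\bigr\|^2\le\E_{y_{<t}}\bigl[\Var_{y_t\mid y_{<t}}(h_t)\operatorname{tr}F_t\bigr]\le I_t\max_{y_{<t}}\operatorname{tr}F_t .
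\]
\end{remark}

\section{Equilibrium Analysis}\label{sec:equilibrium}

Now let $\Harm$ take values in $[0,1]$, let $B=P_{\theta_\base}$ be the base model, and for $\lambda>0$ consider
\[
\cH(\theta)=\lambda\,\E_{P_\theta}[\Harm]+\KL(P_\theta\|B).
\]
Taking logarithms in the autoregressive product gives $\KL(P_\theta\|B)=\sum_tD_t$, where
\[
D_t=\E_{y_{<t}\sim P_\theta}\,\KL\bigl(P_\theta(\cdot\mid y_{<t})\,\|\,B(\cdot\mid y_{<t})\bigr)\ge0 .
\]
Young's Theorem~14 states that $D_t=O(\lambda^2I_t)$ at the optimum for small $\lambda$. It assumes an exponential family with positive definite Fisher information and, as Appendix~A of that paper makes explicit, separate parameters for each position. We keep only the last assumption.

\begin{assumption}[Decoupled Positions]\label{ass:dec}
The parameter $\theta=(\theta_1,\dots,\theta_T)$ ranges over a product set, and the conditionals at position $t$ depend only on $\theta_t$.
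\end{assumption}

Any set of positions can therefore be \emph{reset} to the base model, and at a minimizer a reset cannot lower $\cH$. We also use Pinsker's inequality \citep{cover2006}: $\TV(P,B)\le\sqrt{\KL(P\|B)/2}$, where $\TV(P,B)=\max_A|P(A)-B(A)|$.

\begin{theorem}[Shallow Alignment Is Optimal]\label{thm:eq}
Under Assumption~\ref{ass:dec}, let $\theta^*$ minimize $\cH$, and let $m$ be the least positive value of $B(y)$. The following hold at $\theta^*$.
\begin{enumerate}
\item[(i)] If $\Harm$ is $B$-almost surely a function of $y_{\le k}$, then $D_t=0$ for all $t>k$ and all $\lambda>0$.
\item[(ii)] If $\lambda\le 2m/3$, then $D_t\le 8\lambda^2I_t(\theta^*)+3\lambda^4/m$ for all $t$.
\item[(iii)] If $I_t(\theta_\base)>0$, then $D_t\le9\lambda^2I_t$ for all sufficiently small $\lambda$, whether $I_t$ is evaluated at $\theta^*$ or at $\theta_\base$.
\end{enumerate}
\end{theorem}

\begin{proof}
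Write $P=P_{\theta^*}$. Its support lies in that of $B$, because $\cH(\theta^*)\le\cH(\theta_\base)<\infty$.

\textbf{(i)} Resetting all positions after $k$ preserves the expected harm and $D_1,\dots,D_k$, and replaces every later $D_t$ by zero. By optimality these terms were already zero.

\textbf{(ii)} Resetting every position gives $\KL(P\|B)\le\lambda\TV(P,B)$. Together with Pinsker's inequality, this yields
\begin{equation}\label{eq:close}
\KL(P\|B)\le\lambda^2/2,\qquad \TV(P,B)\le\lambda/2\le m/3 .
\end{equation}
Hence $2/3\le P/B\le4/3$ on every sequence in the support of $B$, and so on every prefix of such a sequence. We work on this common support, with expectations and $L^2$ norms taken under $P$. Put
\[
\ell_j=\log\frac{P(y_j\mid y_{<j})}{B(y_j\mid y_{<j})},\qquad r=e^{-\ell_t},\qquad K=\E\Bigl[\sum_{j>t}\ell_j\Bigm|y_{\le t}\Bigr].
\]
Then $\E[r\mid y_{<t}]=1$ and $r\le\frac32\cdot\frac43=2$. Since $r-1-\log r=\int_1^r\frac{x-1}{x}\,dx\ge(r-1)^2/4$ for $0<r\le2$, taking expectations gives $\|r-1\|_2\le2\sqrt{D_t}$.

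The variable $K$ is a KL divergence between distributions of continuations, so $K\ge0$. By \eqref{eq:close}, $\E K=\sum_{j>t}D_j\le\lambda^2/2$. Every prefix has probability at least $2m/3$, so
\[
\|K\|_2^2\le(\max K)\,\E K\le\frac{3}{2m}(\E K)^2\le\frac{3\lambda^4}{8m}.
\]

Now reset position $t$ alone. This multiplies $P(y)$ by $r$ and deletes $\ell_t$ from the log-ratio $\sum_j\ell_j$. Optimality gives
\begin{align*}
D_t&\le\E\Bigl[(r-1)\Bigl(\lambda\Harm+\sum_{j\ne t}\ell_j\Bigr)\Bigr]\\
&=\E\Bigl[(r-1)\bigl(\lambda(h_t-\E[h_t\mid y_{<t}])+K\bigr)\Bigr]
\le2\sqrt{D_t}\,\bigl(\lambda\sqrt{I_t}+\|K\|_2\bigr).
\end{align*}
The equality conditions on $y_{\le t}$ and uses that $r-1$ is orthogonal to every function of $y_{<t}$. The last step is Cauchy--Schwarz. Thus $D_t\le8\lambda^2I_t+8\|K\|_2^2$, which proves (ii).

\textbf{(iii)} On distributions with the same support as $B$, the quantity $I_t$ is a rational function of the sequence probabilities with nonvanishing denominators. So \eqref{eq:close} gives $I_t(\theta^*)=I_t(\theta_\base)+O(\lambda)$. Divided by $\lambda^2I_t$, in either evaluation, the bound in (ii) therefore tends to $8$ as $\lambda\to0$.
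\end{proof}

\begin{remark}[The Remainder Is Necessary]
Parts (i) and (iii) give Young's bound literally, except at positions inside the horizon where $I_t(\theta_\base)=0$. At such positions the literal bound can fail: Appendix~\ref{app:example} has $I_1=0$ at every parameter value and $D_1$ of order $\lambda^4$. Young's expansion has an $O(\lambda^3)$ remainder that is omitted from the statement. Part (ii) reduces it to the correct order.
\end{remark}

\section{Discussion}

\subsection{Comparison with Earlier Proofs}

Relative to Young's proof, Theorem~\ref{thm:gradient} does without the martingale property, the innovations, the Doob decomposition, the quoted policy gradient identity and the three-case analysis.

The likelihood-ratio proof is already short, so the saving in length there is small. The gain lies in what the reader must know. That proof rewrites the gradient as an expectation over sequences and then transforms it by conditioning, first on $y_{\le t}$ and then on $y_{<t}$. Ours substitutes an indicator into the definitions and compares the two sides. It uses no property of conditional expectation and never takes the logarithm of a sequence probability. Unlike the Bellman and performance difference proofs, it needs no relation between $h_t$ and $h_{t-1}$. The only fact about probability that it uses is that next-token probabilities sum to one.

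\subsection{Implications for Alignment}

Zero harm gradient at a position does not by itself keep that position at the base model. The optimizer may still move it in order to steer toward continuations that are cheaper to align, and the term $K$ measures this incentive. Beyond the horizon, all remaining positions can be reset together, so the incentive disappears.

\section{Conclusion}

The covariance formula for alignment gradients is the product rule for the probability of one sequence, extended by linearity. Gradients vanish beyond the harm horizon because one argument of the covariance is constant there. With decoupled positions, the optimum agrees with the base model beyond the horizon because any disagreement adds KL cost without reducing harm.

\section*{Limitations}

Theorems~\ref{thm:gradient} and~\ref{thm:zero} are known, and our claim of greater simplicity concerns the proof of Theorem~\ref{thm:gradient}. We work with a fixed prompt, a finite vocabulary and bounded length. Theorem~\ref{thm:eq} concerns global minimizers with decoupled positions. With shared weights, late positions can move, as Young observes. The constant $m$ is tiny for realistic models, so parts (ii) and (iii) are best read as asymptotic statements. We do not treat Young's recovery-penalty objective.

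\begin{thebibliography}{99}

\bibitem[Achiam(2018)]{achiam2018}
J.~Achiam. 2018. \emph{Spinning Up in Deep RL}. OpenAI. ``Intro to Policy Optimization'' and ``Proof for Using Q-Function in Policy Gradient Formula.''

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas. 2006. \emph{Elements of Information Theory}, 2nd edition. Wiley.

\bibitem[Darwiche(2003)]{darwiche2003}
A.~Darwiche. 2003. A differential approach to inference in Bayesian networks. \emph{Journal of the ACM}, 50(3).

\bibitem[Heidergott and V\'azquez-Abad(2008)]{heidergott2008}
B.~Heidergott and F.~J. V\'azquez-Abad. 2008. Measure-valued differentiation for Markov chains. \emph{Journal of Optimization Theory and Applications}, 136.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. 2002. Approximately optimal approximate reinforcement learning. In \emph{ICML}.

\bibitem[Lyu et~al.(2026)]{lyu2026}
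B.~Lyu, Y.~Jia, X.~Cai, and Z.~Zhu. 2026. When autoregressive consistency hurts safety alignment. arXiv:2606.04168.

\bibitem[Qi et~al.(2025)]{qi2025}
X.~Qi et~al. 2025. Safety alignment should be made more than just a few tokens deep. In \emph{ICLR}.

\bibitem[Rafailov et~al.(2024)]{rafailov2024}
R.~Rafailov, J.~Hejna, R.~Park, and C.~Finn. 2024. From $r$ to $Q^*$: Your language model is secretly a Q-function. In \emph{COLM}.

\bibitem[Shen et~al.(2026)]{shen2026}
J.~Shen et~al. 2026. A first-principles derivation of LLM policy optimization: From expected reward to GRPO and its structural extensions. arXiv:2606.16733.

\bibitem[Sutton et~al.(2000)]{sutton2000}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. 2000. Policy gradient methods for reinforcement learning with function approximation. In \emph{Advances in Neural Information Processing Systems 12}, pages 1057--1063.

\bibitem[Williams(1992)]{williams1992}
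R.~J. Williams. 1992. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256.

\bibitem[Young(2026)]{young2026}
R.~Young. 2026. Why is RLHF alignment shallow? A gradient analysis. arXiv:2603.04851.

\end{thebibliography}

\appendix

\section{Necessity of the Fourth-Order Term}\label{app:example}

\begin{proposition}[Divergence Without Harm Information]
There is a decoupled exponential family, with positive definite Fisher information at the base model, in which $I_1(\theta)=0$ for every $\theta$ but $D_1(\theta^*)\sim\lambda^4/2592$ as $\lambda\to0$.
\end{proposition}

\begin{proof}
Take $T=2$ and $\cV=\{0,1\}^2$, and write $y_t=(a_t,b_t)$. For $\theta\in\mathbb R^2$, set
\[
P_\theta(y_1)\propto e^{\theta_1a_1},\qquad P_\theta(y_2\mid y_1)\propto e^{\theta_2(a_2+a_1b_2)},\qquad \Harm(y)=a_2 .
\]
At $\theta_\base=0$ the Fisher information is $\operatorname{diag}(1/4,3/8)$. Let $\sigma(x)=1/(1+e^{-x})$. Then $h_1=\sigma(\theta_2)$ does not depend on $y_1$, so $I_1=0$ for every $\theta$.

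Let $\kappa(x)$ be the KL divergence of a coin with bias $\sigma(x)$ from a fair coin. It satisfies $0\le\kappa\le\log2$ and $\kappa'(x)=x\sigma'(x)$, so $\kappa(x)\sim x^2/8$ as $x\to0$. The objective and its partial derivatives are
\begin{align*}
\cH&=\lambda\sigma(\theta_2)+\kappa(\theta_1)+\bigl(1+\sigma(\theta_1)\bigr)\kappa(\theta_2),\\
\partial_1\cH&=\sigma'(\theta_1)\bigl(\theta_1+\kappa(\theta_2)\bigr),\\
\partial_2\cH&=\sigma'(\theta_2)\bigl(\lambda+(1+\sigma(\theta_1))\theta_2\bigr).
\end{align*}
The signs of these derivatives show that clipping $\theta$ to $[-\log2,0]\times[-\lambda,0]$ never increases $\cH$, so a global minimizer exists. At any minimizer both derivatives vanish, which gives $\theta_2=-\lambda/(1+\sigma(\theta_1))$ and $\theta_1=-\kappa(\theta_2)$. As $\lambda\to0$, both coordinates tend to zero, so $\theta_2\sim-2\lambda/3$ and $\theta_1\sim-\lambda^2/18$. Hence $D_1=\kappa(\theta_1)\sim\lambda^4/2592$.
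\end{proof}

\end{document}
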